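\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\cA}{\mathfrak A}
\newcommand{\cQ}{\mathfrak Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\avr}{\mathsf{AV@R}}
\newcommand{\Gr}{\Gamma_{\rm Ric}}
\newcommand{\Ga}{\Gamma_{\rm aff}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Price of Certainty Equivalence for Time-Invariant Regulators under Nested Risk Measures}
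\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discounted, time-invariant LQ regulator in infinite horizon, with full observation, unconstrained controls and additive i.i.d.\ centered noise, when costs are evaluated by nesting a law invariant coherent risk measure $\rho$. Losses are measured against the optimal nonlinear policy, in the worst case over systems and noise laws of all dimensions. For every $\rho$ other than the expectation, the classical Riccati gain loses a factor of exact order $\log^2\frac1{1-\gamma}$ as the discount factor $\gamma$ tends to one. For entropic value-at-risk and for semideviations of order $p>2$, the best affine policy loses the same order. Affine policies have a loss bounded in $\gamma$ if and only if a seminorm attached to $\rho$ is $2$-concave. For average value-at-risk at level $\alpha$, the best such bound has exact order $1/(b\log(1/b))$, where $b=\min(\alpha,1-\alpha)$.
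\end{abstract}

\section{Introduction}

Coherent risk measures \cite{ADEH} are usually brought into sequential decision problems by nesting one step conditional risk mappings \cite{RS,R}. The resulting criterion is time consistent and admits dynamic programming equations. U\u{g}urlu \cite{U} studies these equations in infinite horizon for unbounded nonnegative costs (see also \cite{BG}), and proposes as an application the discounted linear-quadratic (LQ) regulator under nested average value-at-risk, $\avr$.

Under the expectation, the LQ regulator is solved by one Riccati equation, and the optimal gain does not depend on the noise. This is the certainty equivalence principle. Under a nested risk measure the value function is in general not quadratic, and the optimal policy is not linear. The dynamic programming equations must then be solved on the whole state space, which is impractical in high dimension. It is therefore natural to ask how much is lost by keeping the Riccati gain, and for which risk measures a different linear controller avoids this loss.

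The closest work we know is by Sopasakis and Vlahakis \cite{SV}. For finite horizons and symmetric noise, they show that the value function is the Riccati quadratic plus a convex Lipschitz term, and they construct approximate controllers. Their error bounds are additive, depend on the system, and accumulate over the horizon. Chapman and Lessard \cite{CL} give an upper bound for an LQ problem with a static $\avr$ criterion. Linear policies are exactly optimal in the distributionally robust model of \cite{TIKK}, but that model requires the noise terms to be orthogonal across time, and the worst case laws of a nested risk measure need not have this property. In robust control, affine policies are optimal for certain scalar problems \cite{BIP}, and their loss can be estimated numerically on a given instance \cite{HGK}.

In this paper, we answer both questions for fully observed, unconstrained, time-invariant systems with additive centered noise, in the worst case over systems and noise laws. Let $H=1/(1-\gamma)$ be the effective horizon. The Riccati gain is always within a factor $O(\log^2(eH))$ of the optimum, with an absolute constant. This order is attained for every law invariant coherent risk measure except the expectation. Whether linear control can remove the logarithm depends on how the risk measure weighs rare events, and the threshold lies at $L^2$. For instance, under the mean-semideviation of order $p$, the loss of the best affine policy is bounded for $p\le2$ and has order $\log^2H$ for $p>2$. We give a necessary and sufficient condition for a bounded loss, and we find the order of the best bound for $\avr$ at every level.

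Several of our tools are classical. The bound for the Riccati gain uses the dyadic decomposition of a triangular projection \cite{KP}. The construction of good linear controllers uses Gaussian rounding of a semidefinite program, in the tradition of Nesterov \cite{N}; see \cite{BLN} for the role of type and cotype in static quadratic optimization. It also uses the idea behind simultaneous $H^2$ and $H^\infty$ approximation \cite{KLW}. The lower bounds against affine policies require time-invariant systems whose harmful disturbances can be anticipated, but not linearly. We build one family from mutually unbiased bases \cite{WF} and the vector valued Hilbert transform. We build another from pairwise independent characters that obey local linear relations, as in Ledrappier's example \cite{L}.

Section 2 describes the risk measures and the control model. Section 3 states the main theorem, and Section 4 proves it. Section 5 applies it to particular risk measures and to Gaussian noise.

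\section{Theoretical Background}

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_q$ for the $\ell_q$ norm. The symbols $\eps,\eps_j$ denote independent symmetric signs, and $g,g_j$ denote independent standard normal variables. They are always independent of the other random variables present.

\subsection{Coherent Risk Measures}

Let $(\Omega,\mathcal F,\bbP)$ be a standard atomless probability space. Throughout, $\rho:L^\infty\to\bbR$ is a law invariant coherent risk measure. That is, $\rho$ is monotone, subadditive and positively homogeneous, $\rho(Z+a)=\rho(Z)+a$ for constants $a$, and $\rho(Z)$ depends only on the law of $Z$. It is known \cite{JST,FS} that
\begin{equation}\label{dual}
\rho(Z)=\sup_{\zeta\in\mathcal D}\E[\zeta Z],
\end{equation}
where $\mathcal D$ is a convex, law invariant set of probability densities that is closed under conditional expectations. We use \eqref{dual} to define $\rho(Z)$ also when $Z\ge0$ or $\rho(|Z|)<\infty$. The extension is law invariant and satisfies
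\begin{equation}\label{jensen}
\rho(\E[Z\mid\mathcal G])\le\rho(Z)
\end{equation}
for every sub-$\sigma$-algebra $\mathcal G$. In particular, $\rho(Z)\ge\E Z$.

\begin{definition}\label{def:norm}
For $X$ with $\rho(|X|)<\infty$, let $\|X\|_\rho=\rho(\eps X)$. For $\delta\in(0,1]$, let $\varphi(\delta)=\|1_{\Omega_0}\|_\rho$, where $\bbP(\Omega_0)=\delta$. We call $\rho$ \emph{$2$-concave with constant $M$} if
\begin{equation}\label{2c}
\Big(\sum_j\|X_j\|_\rho^2\Big)^{1/2}\le M\,\Big\|\Big(\sum_jX_j^2\Big)^{1/2}\Big\|_\rho
\end{equation}
for all finite families of bounded random variables.
\end{definition}

This is the usual notion of $2$-concavity \cite{LT}, applied to $\|\cdot\|_\rho$.

\begin{lemma}\label{lem:norm}
The functional $\|\cdot\|_\rho$ is a seminorm. It is nondecreasing in $|X|$, and $\|X\|_\rho\ge\varphi(1)\E|X|$. If $\E X=0$, then
\begin{equation}\label{equiv}
\tfrac12\|X\|_\rho\le\tfrac12\big(\rho(X)+\rho(-X)\big)\le2\|X\|_\rho .
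\end{equation}
Moreover, $\varphi(1)>0$ unless $\rho$ is the expectation.
\end{lemma}

\begin{proof}
The seminorm property follows from coherence. If $|X|\le|Y|$, take a random sign $\eps'$ with $\E[\eps'\mid X,Y,\eps]=X/Y$, where $0/0=0$. Then $\eps\eps'Y$ has the law of $\eps Y$ and has conditional mean $\eps X$, so \eqref{jensen} gives monotonicity. Conditioning $\eps|X|$ on $\eps$ gives the lower bound.

Let $X$ be centered, with an independent copy $X'$. By \eqref{jensen},
\[
\rho(\pm X)\le\rho(X-X')=\|X-X'\|_\rho\le2\|X\|_\rho .
\]
Each of $1_{\{\eps=1\}}X$ and $1_{\{\eps=-1\}}X$ is a conditional expectation of $X$, so $\rho(\eps X)\le\rho(X)+\rho(-X)$. This proves \eqref{equiv}. If $\varphi(1)=0$, then $\|\cdot\|_\rho$ vanishes on $L^\infty$, and hence $\rho$ vanishes on centered bounded variables.
\end{proof}

By monotonicity and \eqref{dual}, $\||X|\wedge n\|_\rho\uparrow\|X\|_\rho$. Hence \eqref{2c} extends to variables with $\rho(|X_j|)<\infty$.

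\subsection{Controlled Markov Chain Framework}

An \emph{LQ problem} with discount factor $\gamma\in(0,1)$ consists of an initial state $x_0$, the dynamics
\[
x_{t+1}=Ax_t+Bu_t+D\xi_t,\qquad t\ge0,
\]
and the cost $c(x,u)=x^\top Qx+u^\top Ru$. All dimensions are finite but arbitrary. We always assume the following.
\begin{itemize}
\item $Q\succeq0$, $R\succ0$, and the pair $(\sqrt\gamma A,B)$ is stabilizable.
\item The $\xi_t$ are independent copies of a random vector $\xi$ in $\bbR^d$ with $\E\xi=0$ and $\rho(|\xi|^2)<\infty$.
\end{itemize}
A \emph{policy} $\pi$ is a sequence of Borel maps $u_t=\pi_t(\xi_0,\dots,\xi_{t-1})$. It is \emph{affine} if all these maps are affine. Affine policies include every linear state feedback $u_t=F_tx_t$ and every linear controller with memory.

Let $x^\top P_nx$ be the optimal discounted cost of the $n$-stage problem without noise. By classical LQ theory, $P_n$ increases to a solution $P$ of the algebraic Riccati equation. The \emph{Riccati policy} $\pi^{\rm Ric}$ is the stationary feedback
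\[
u_t=Fx_t,\qquad F=-\gamma(R+\gamma B^\top PB)^{-1}B^\top PA .
\]
Its cost without noise is $x_0^\top Px_0$. At each fixed time, the optimal $n$-stage gain converges to $F$ as $n\to\infty$.

\subsection{Conditional Risk Mappings}

The one step mapping $\rho_t$ applies $\rho$ to the variable $\xi_t$ while $\xi_0,\dots,\xi_{t-1}$ are held fixed. With $c_t=c(x_t,u_t)$, put
\[
J_N(\pi)=c_0+\gamma\rho_0\big(c_1+\gamma\rho_1(c_2+\dots+\gamma\rho_{N-2}(c_{N-1}))\big),
\qquad J(\pi)=\lim_{N\to\infty}J_N(\pi).
\]
This is the criterion of \cite{U}.

Let $\cA$ be the set of laws of $\xi$ under the measures $\zeta\,d\bbP$, $\zeta\in\mathcal D$. It is convex, contains the law of $\xi$, and is determined by that law and $\rho$. We have $\rho(f(\xi))=\sup_{\mu\in\cA}\int f\,d\mu$. For $f\ge0$, the supremum can be restricted to a countable subset of $\cA$ that is dense in total variation. Thus $\rho_t$ preserves Borel measurability, and nearly maximizing laws can be selected measurably. Backward induction gives
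\begin{equation}\label{rect}
J_N(\pi)=\sup_{\bbQ\in\cQ}\E^{\bbQ}\sum_{t<N}\gamma^tc_t,
\end{equation}
where $\cQ$ is the set of laws of $(\xi_t)$ whose successive conditional distributions belong to $\cA$.

Write $m_\mu$ for the mean of $\mu$. The \emph{mean set} $K$ is the closure of $\{m_\mu:\mu\in\cA\}$. It is compact and convex, contains $0$, and has support function $y\mapsto\rho(\langle y,\xi\rangle)$. Under any $\bbQ\in\cQ$, the noise is the sum of a predictable $K$-valued \emph{drift} and a martingale difference sequence.

\section{Main Problem}

Let $V(x_0)=\inf_\pi J(\pi)$, the infimum being over all policies. It is finite, because a stabilizing gain has finite cost. We study the worst case losses
\[
\Gr(\rho,\gamma)=\sup\frac{J(\pi^{\rm Ric})}{V(x_0)},\qquad
\Ga(\rho,\gamma)=\sup\frac{\inf_{\pi\text{ affine}}J(\pi)}{V(x_0)}.
\]
The suprema are over all LQ problems with discount factor $\gamma$ and $V(x_0)>0$. Clearly $1\le\Ga\le\Gr$, and both equal one when $\rho$ is the expectation. Recall that $\avr_\alpha(Z)$ is the average of the quantiles of $Z$ over $(\alpha,1)$.

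\begin{theorem}\label{main}
Let $\rho$ be a law invariant coherent risk measure, and let $H=1/(1-\gamma)$. The following hold with absolute constants $c,C>0$.
\begin{itemize}
\item[(a)] The Riccati policy satisfies
\[
c\,\varphi(1)^2\log^2H\le\Gr(\rho,\gamma)\le(22+7\log_2H)^2 .
\]
\item[(b)] For each $p>2$ there is $c_p>0$, depending only on $p$, with the following property. If $1-\gamma\le\delta\le1$ and $\varphi(\delta)\ge\delta^{1/p}$, then
\[
\Ga(\rho,\gamma)\ge c_p\log^2(1/\delta).
\]
\item[(c)] We have $\sup_\gamma\Ga(\rho,\gamma)<\infty$ if and only if $\rho$ is $2$-concave. If it is $2$-concave with constant $M$, then every LQ problem has a linear state feedback, possibly time-varying, whose cost is at most $(2+11M)^2V(x_0)$.
\item[(d)] For $0<\alpha<1$ and $b=\min(\alpha,1-\alpha)$,
\[
\frac{c}{b\log(1/b)}\le\sup_\gamma\Ga(\avr_\alpha,\gamma)\le\frac{C}{b\log(1/b)} .
\]
\end{itemize}
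\end{theorem}

\section{Proof of Main Result}

\subsection{Upper Bounds}

For a fixed horizon $N$, put
\[
W_t(x)=\gamma^tx^\top P_{N-t}x,\qquad
\sigma_t^2=\sup_{\mu\in\cA}\int W_{t+1}\big(D(z-m_\mu)\big)\,\mu(dz),\quad t<N.
\]
The \emph{output} of a trajectory is the vector $y=(\gamma^{t/2}Q^{1/2}x_t,\gamma^{t/2}R^{1/2}u_t)_{t<N}$, so that its total cost is $|y|^2$.

\begin{lemma}\label{lem:value}
Fix $N$.
\begin{itemize}
\item[(i)] There are continuous maps $u_t(m_0,\dots,m_{t-1})$ under which $|y|^2\le V(x_0)$ for every deterministic disturbance sequence $(m_t)\in K^N$.
\item[(ii)] Both $W_0(x_0)$ and $\sum_t\sigma_t^2$ are at most $V(x_0)$. If $\xi$ is symmetric, so is their sum.
\end{itemize}
Furthermore, $V(0)\le4V(x_0)$.
\end{lemma}

\begin{proof}
Let $U_N=0$ and
\[
U_t(x)=\min_u\Big\{\gamma^tc(x,u)+\max_{m\in K}U_{t+1}(Ax+Bu+Dm)\Big\}.
\]
These functions are finite and convex. Since $R\succ0$, the minimizer is unique and continuous in $x$. Jensen's inequality and backward induction give $J_N(\pi)\ge U_0(x_0)$ for every $\pi$. This proves (i). Since $0\in K$, it also gives $W_0(x_0)\le V(x_0)$.

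Take a product law $\bigotimes\mu_t$ in \eqref{rect}. Subtracting the mean trajectory does not increase the expected cost, and leaves a classical LQ problem with centered independent noise and zero initial state. Its value is $\sum_t\int W_{t+1}(D(z-m_{\mu_t}))\,\mu_t(dz)$. Hence $\sum_t\sigma_t^2\le V(x_0)$. If $\xi$ is symmetric, then $\cA$ is closed under reflection. The symmetrization of $\mu_t$ is centered and has no smaller covariance, so the classical formula gives $W_0(x_0)+\sum_t\sigma_t^2\le V(x_0)$.

Finally, subtract from the controls of any policy the controls of the noiseless Riccati trajectory from $x_0$. The triangle inequality gives
\[
V(0)^{1/2}\le V(x_0)^{1/2}+(x_0^\top Px_0)^{1/2}\le2V(x_0)^{1/2}.\qedhere
\]
\end{proof}

We pass to infinite horizon by the following observation. For fixed $n$, the cost $J_n$ of a linear feedback is continuous in its gains, by \eqref{rect} and $\rho(|\xi|^2)<\infty$. Hence, if the gains of linear feedbacks $\pi^N$ converge at each time to those of $\pi$, then
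\begin{equation}\label{limit}
J(\pi)\le\liminf_NJ_N(\pi^N).
\end{equation}

\begin{lemma}\label{lem:ric}
For every LQ problem, $J(\pi^{\rm Ric})\le(22+7\log_2H)^2\,V(x_0)$.
\end{lemma}

\begin{proof}
Fix $N$ and write the output as
\[
y=Ox_0+\sum_tY_tu_t+\sum_sZ_s\xi_s
\]
with deterministic matrices, taken to be zero for indices at least $N$. Let $\Pi_t$ be the orthogonal projection onto the orthogonal complement of the ranges of all $Y_s$, $s\ge t$. These projections increase with $t$. The $N$-stage Riccati feedback $\pi^N$ responds to an isolated disturbance at time $s$ by minimizing $|y|$ over the controls from time $s+1$ on. By superposition, its output is
\begin{equation}\label{ricout}
y=\Pi_0Ox_0+\sum_s\Pi_{s+1}Z_s\xi_s,
\end{equation}
where $|\Pi_0Ox_0|^2=W_0(x_0)$ and $|\Pi_{s+1}Z_sz|^2=W_{s+1}(Dz)$.

Fix vectors $w_s\in K$ and a block $I_0=[t_0,t_0+2^L)$ with $t_0<N$. For $0\le k\le L$, partition $I_0$ into intervals $I$ of length $2^k$, with left endpoints $a_I$. Apply Lemma \ref{lem:value}(i) to the problem started from state $0$ at time $t_0$. Use the disturbances $m_s=(1+\eps_I)w_s/2$ for $s\in I$, and $m_s=0$ outside $I_0$. The resulting output $y'$ satisfies $|y'|^2\le\gamma^{t_0}V(0)$. The controls up to time $a_I$ do not depend on $\eps_I$, so
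\[
\Pi_{a_I+1}\E[\eps_Iy']=\tfrac12\Pi_{a_I+1}\sum_{s\in I}Z_sw_s .
\]
Bessel's inequality therefore gives
\begin{equation}\label{corner}
\sum_I\Big|\Pi_{a_I+1}\sum_{s\in I}Z_sw_s\Big|^2\le4\gamma^{t_0}V(0).
\end{equation}
Let $a_k(s)$ be the left endpoint of the interval of length $2^k$ that contains $s$. Then
\[
\Pi_{s+1}=\Pi_{t_0+1}+\sum_{k<L}\big(\Pi_{a_k(s)+1}-\Pi_{a_{k+1}(s)+1}\big).
\]
For fixed $k$, the difference is constant on each interval $I$. It vanishes if $I$ is the left half of its parent. On the right halves, the differences are mutually orthogonal projections, each dominated by the corresponding $\Pi_{a_I+1}$. Applying \eqref{corner} at each of the $L+1$ levels, we obtain
\[
\Big|\sum_{s\in I_0}\Pi_{s+1}Z_sw_s\Big|\le2(L+1)\gamma^{t_0/2}V(0)^{1/2}.
\]
Choose $2H\le2^L<4H$ and sum over $t_0=0,2^L,2\cdot2^L,\dots$. Since $\gamma^H\le1/e$ and $V(0)\le4V(x_0)$,
\begin{equation}\label{drift}
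\Big|\sum_s\Pi_{s+1}Z_sw_s\Big|\le6.4\,(3+\log_2H)\,V(x_0)^{1/2}.
\end{equation}

Under $\bbQ\in\cQ$, split the noise in \eqref{ricout} into its drift and its martingale part. The drift obeys \eqref{drift} on every path. The martingale part contributes a second moment of at most $\sum_s\sigma_s^2$. By Lemma \ref{lem:value}(ii),
\[
J_N(\pi^N)^{1/2}\le\big(2+6.4(3+\log_2H)\big)V(x_0)^{1/2}.
\]
Now apply \eqref{limit}.
\end{proof}

The next lemma constructs a different linear feedback. Let $S=(K-K)/2$. Its support function is the seminorm
\[
h(v)=\tfrac12\big(\rho(\langle v,\xi\rangle)+\rho(-\langle v,\xi\rangle)\big).
\]

\begin{lemma}\label{lem:lin}
Suppose that, for some $C_0>0$ and all finite families $(v_i)$ in $\bbR^d$,
\begin{equation}\label{cot}
\Big(\sum_ih(v_i)^2\Big)^{1/2}\le C_0\,\E h\Big(\sum_ig_iv_i\Big).
\end{equation}
Then some feedback $u_t=F_tx_t$ has cost at most $(\sqrt2+2C_0)^2V(x_0)$. If $\xi$ is symmetric, the factor can be replaced by $(1+C_0)^2$.
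\end{lemma}

\begin{proof}
\emph{Step 1.} Fix $N$. A linear policy $\Phi$, started from state zero, maps a disturbance sequence $w$ to an output $T_\Phi w$, and $T_\Phi$ is affine in $\Phi$. Define
\[
\Delta=\inf\Big\{\sum_{t<N}\max_{w\in S}w^\top\Lambda_tw\;:\;\diag(\Lambda_0,\dots,\Lambda_{N-1})\succeq T_\Phi^\top T_\Phi\text{ for some }\Phi\Big\}.
\]
Let $\mathcal S$ be the convex hull of $\{ww^\top:w\in S\}$. Then
\begin{equation}\label{sdp}
\Delta=\max_{\Sigma\succeq0,\ \Sigma_{tt}\in\mathcal S}\ \inf_\Phi\ \tr(T_\Phi\Sigma T_\Phi^\top).
\end{equation}
Indeed, for fixed $\Phi$, the minimax theorem interchanges the infimum over $(\Lambda_t)$ with the maximum over the diagonal blocks $(\Sigma_{tt})\in\mathcal S^N$. The constraint on $(\Lambda_t)$ is strictly feasible, so semidefinite duality turns this infimum into a maximum over $\Sigma$ with the given diagonal blocks. The resulting set of matrices $\Sigma$ is compact and convex, and the trace is convex in $\Phi$. A second application of the minimax theorem gives \eqref{sdp}.

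\emph{Step 2.} We show that $\Delta\le C_0^2V(x_0)$. Let $G=(G_t)$ be centered Gaussian, with a covariance $\Sigma$ that is feasible in \eqref{sdp}. We claim that there are Borel maps $f_t:\bbR^d\to K$ with
\begin{equation}\label{round}
\E[f_t(G_t)G_t^\top]=\Sigma_{tt}/C_0 .
\end{equation}
The possible left sides form a compact convex set, by weak compactness in $L^2$. Since $G_t$ is symmetric, the support function of this set at a matrix $Y$ is $\E h(YG_t)$. Write $\Sigma_{tt}=\sum_ip_iw_iw_i^\top$ as a convex combination with $w_i\in S$. By \eqref{cot},
\[
\tr(Y\Sigma_{tt})\le\sum_ip_ih(Yw_i)\le\Big(\sum_ip_ih(Yw_i)^2\Big)^{1/2}\le C_0\,\E h(YG_t).
\]
This proves the claim.

Feed the disturbances $f_t(G_t)$ to the strategy of Lemma \ref{lem:value}(i). Project the whole trajectory, in $L^2$, onto the linear span of the coordinates of $G$. Constants project to zero. A function of some coordinates of a Gaussian vector projects into the span of those same coordinates. Hence $f_t(G_t)$ projects to $G_t/C_0$, by \eqref{round}, and $u_t$ projects to a linear function of $G_0,\dots,G_{t-1}$. The projected output is thus $T_\Phi G/C_0$ for some linear policy $\Phi$. Its second moment is at most $V(x_0)$, so $\Delta\le C_0^2V(x_0)$.

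\emph{Step 3.} Choose a feasible $\Phi$ and matrices $\Lambda_t\succ0$ with objective at most $\Delta+1/N$. Fix $\theta,\theta'>1$ with $1/\theta+1/\theta'=1$. Set $\widetilde W_N=0$ and
\begin{equation}\label{game}
\widetilde W_t(x)=\min_u\Big\{\gamma^tc(x,u)+\sup_{w\in\bbR^d}\big[\widetilde W_{t+1}(Ax+Bu+Dw)-\theta w^\top\Lambda_tw\big]\Big\}.
\end{equation}
We show by backward induction that $\widetilde W_t$ is a quadratic form with $0\le\widetilde W_t\le\theta'W_t$.

Any causal strategy bounds the value of the game \eqref{game} from above. Applying $\Phi$ to sequences that vanish before time $t$ gives $\widetilde W_{t+1}(Dw)\le w^\top\Lambda_tw$. The bracket in \eqref{game} is therefore strictly concave in $w$. It follows that $\widetilde W_t$ is a nonnegative quadratic form, with a linear minimizer $u=F_tx$. Next, from state $x$ at time $t$, add the controls of $\Phi$ to the optimal noiseless controls. The output is $y_x+T_\Phi w$, where $|y_x|^2=W_t(x)$, and
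\[
|y_x+T_\Phi w|^2\le\theta'W_t(x)+\theta\sum_{s\ge t}w_s^\top\Lambda_sw_s .
\]
Hence $\widetilde W_t\le\theta'W_t$, which completes the induction.

For $u=F_tx$ and $\mu\in\cA$, we obtain
\[
\gamma^tc(x,u)+\int\widetilde W_{t+1}(Ax+Bu+Dz)\,\mu(dz)\le\widetilde W_t(x)+\theta m_\mu^\top\Lambda_tm_\mu+\theta'\sigma_t^2 .
\]
Since $0\in K$, we have $K\subset2S$. Summing over $t$ and using Lemma \ref{lem:value}(ii), we see that this feedback has
\[
J_N\le(2\theta'+4\theta C_0^2)V(x_0)+4\theta/N .
\]
If $\xi$ is symmetric, then $K=S$, and the coefficient of $V(x_0)$ improves to $\theta'+\theta C_0^2$. Minimizing over $\theta$ gives the two stated factors. Finally, $F_t^\top RF_t\preceq\theta'P$ for all $t$ and $N$. Along a subsequence the gains converge at every time, and \eqref{limit} applies.
\end{proof}

Inequality \eqref{cot} is known as the Gaussian cotype $2$ inequality. We need its constant for one particular norm. Let $X^*$ be the decreasing rearrangement of $|X|$ on $(0,1)$.

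\begin{lemma}\label{lem:avr}
For $0<t\le1$, the norm $\cN_t(X)=t^{-1}\int_0^tX^*(s)\,ds$ on $L^1$ satisfies \eqref{cot} with $C_0^2\le C/(t\log(e/t))$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $X=(X_i)$ be an integrable random vector, and put $\ell=\E_g\cN_t(\sum_ig_iX_i)$, where the norm is computed for fixed $(g_i)$. We may assume $\ell>0$. Jensen's inequality gives
\begin{equation}\label{weak}
\cN_t(|X|)\le2\ell,\qquad\cN_t(\langle v,X\rangle)\le2\ell|v| .
\end{equation}
We also have $\cN_t(Y)\le\E|Y|/t$ and $\cN_t(Y)^2\le\E Y^2/t$. The first of these, with Minkowski's inequality, gives $C_0\le2/t$. We may therefore assume that $t$ is small.

Put $k=\lfloor t^{-1/8}\rfloor$, $n=\lfloor1/t\rfloor$ and $\tau=C_1\ell/\sqrt{\log k}$, with $C_1$ a large absolute constant. We claim that some subspace $E$ of dimension at most $k$ satisfies
\begin{equation}\label{subspace}
\bbP(\dist(X,E)>\tau)\le t^{3/4}.
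\end{equation}
Suppose not. Inspect independent copies $X^{(1)},\dots,X^{(n)}$, and keep a copy whenever its distance from the span of those already kept exceeds $\tau$. Since $nt^{3/4}/k\to\infty$ as $t\to0$, we keep at least $k$ copies with probability at least $1/2$. They are $\tau$-separated. Sudakov's minoration \cite{LeT} then gives
\[
\E\max_{j\le n}\Big|\sum_ig_iX_i^{(j)}\Big|\ge c\,\tau\sqrt{\log k}=cC_1\ell .
\]
On the other hand, $n$ copies of a scalar variable $Y$ satisfy
\[
\E\max_{j\le n}|Y^{(j)}|\le\inf_{\lambda\ge0}\big\{\lambda+t^{-1}\E(|Y|-\lambda)_+\big\}=\cN_t(Y).
\]
So the preceding expectation is at most $\ell$. This is a contradiction for large $C_1$, and \eqref{subspace} follows.

Split $X$ into its projection on $E$, the remainder on the event $\{\dist(X,E)\le\tau\}$, and the remainder on the complementary event $\Omega_0$. By \eqref{weak} and the two bounds after it, the three parts contribute to $(\sum_i\cN_t(X_i)^2)^{1/2}$ at most
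\[
2\ell\sqrt k,\qquad\frac{\tau}{\sqrt t},\qquad\frac{\E[|X|1_{\Omega_0}]}{t}\le t^{-1/4}\cN_t(|X|)\le2\ell t^{-1/4}.
\]
Each is $O(\ell/\sqrt{t\log(1/t)})$.
\end{proof}

\subsection{Lower Bounds}

All our examples are prediction problems. Let $G_1,\dots,G_N$ be matrices with $d$ columns, let $r\ge1$, and put $T=r(N+1)$. With the convention $\xi_s=0$ and $u_s=0$ for $s<0$, define
\[
\bar\xi_s=\frac1r\sum_{i=0}^{r-1}\xi_{s+i},\qquad S_t=\sum_{k=1}^NG_k\bar\xi_{t+rk}.
\]
Let the state at time $n$ consist of the previous $T$ controls and the previous $T$ disturbances. Take $x_0=0$ and, for $\eta>0$, the stage cost
\begin{equation}\label{instance}
|S_{n-T}-u_{n-T}|^2+\eta|u_n|^2 .
\end{equation}
This is a time-invariant LQ problem with nilpotent $A$. The control $u_t$ tries to predict $S_t$, which depends only on future noise.

\begin{lemma}\label{lem:transfer}
Suppose that the following hold for some $U,\beta>0$.
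\begin{itemize}
\item[(i)] Some uniformly bounded policy satisfies $\E^{\bbQ}\sum_{t\in I}|S_t-u_t|^2\le TU^2$ for every $\bbQ\in\cQ$ and every interval $I$ of $T$ integers.
\item[(ii)] There are finitely valued random vectors $w_0,\dots,w_{2N}\in K$ and $z_0,\dots,z_{N-1}$ such that $z_j$ is centered, $\E|z_j|^2=1$, and $\E[z_jw_i^\top]=0$ for $i\le j$. With $s_j=\sum_kG_kw_{j+k}$, the numbers $\E\langle z_j,s_j\rangle$ and $\E\langle z_j,s_{j+1}\rangle$ are nonnegative, and the former have average $\beta$.
\end{itemize}
Then $\Ga(\rho,\gamma)\ge\gamma^{2T}\beta^2/(12U^2)$.
\end{lemma}

\begin{proof}
By (i), $V(0)\le TU^2/(1-\gamma^T)+O(\eta)$.

Let $\pi$ be affine. By \eqref{rect}, Jensen's inequality and continuity, $J(\pi)$ is at least the cost of $\pi$ on any deterministic sequence in $K$. Form a sequence of length $2T$ by repeating each $w_j$ for $r$ steps and padding with zeros. Concatenate independent copies of it.

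Consider position $t=rj+i$ in one of these periods, where $0\le j<N$ and $0\le i<r$. There $S_t=(1-i/r)s_j+(i/r)s_{j+1}$. The control $u_t$ is affine in $w_0,\dots,w_j$ and the earlier periods, so $\E\langle z_j,u_t\rangle=0$. Therefore
\[
\E|S_t-u_t|^2\ge(1-i/r)^2\big(\E\langle z_j,s_j\rangle\big)^2 .
\]
These terms sum to at least $rN\beta^2/3\ge T\beta^2/6$, and they are all charged within the period. Hence
\[
J(\pi)\ge\frac{T\beta^2}6\cdot\frac{\gamma^{2T}}{1-\gamma^{2T}}\ge\frac{T\beta^2\gamma^{2T}}{12(1-\gamma^T)}.
\]
By Lemma \ref{lem:ric}, this also shows that $V(0)>0$. Let $\eta\to0$.
\end{proof}

The first construction uses the odd kernel
\begin{equation}\label{kernel}
a_k=\frac{(1-|k|/N)_+}{k}\quad(k\ne0),\qquad a_0=0,
\end{equation}
which satisfies $\sum_{k>0}a_k\ge\log N-1$. Convolution with $(1/k)_{k\ne0}$ is bounded on $\ell_2(\bbZ;\ell_s)$ for $1<s<\infty$; see \cite{BGM}. The factors $(1-|k|/N)_+$ are the Fourier coefficients of a probability measure, so convolution with $(a_k)$ is an average of conjugates of this operator by modulations. It is therefore bounded on $\ell_2(\bbZ;\ell_s)$, uniformly in $N$.

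\begin{lemma}\label{lem:chirp}
Let $p>2$, $1-\gamma\le\delta\le1$ and $\varphi(\delta)\ge\delta^{1/p}$. Then $\Ga(\rho,\gamma)\ge c_p\log^2(1/\delta)$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $p$. Since $\Ga\ge1$, we may assume that $\delta$ is small. In particular, $\gamma\ge1/2$. Fix $2<q<q_1<p$, and let $q'$ be the conjugate exponent of $q$.

\emph{Step 1: the alphabet.} Let $n$ maximize $n^{1/q_1}\varphi(1/n)$ over the integers $1\le n\le1/\delta$, and put $\kappa=\varphi(1/n)\ge\delta^{1/p}$. Comparison with $\lfloor1/\delta\rfloor$ and with $\lfloor n/k\rfloor$ gives, since $\varphi$ is nondecreasing and at most one,
\[
n\ge\tfrac12\delta^{-(1-q_1/p)},\qquad\varphi(k/n)\le(2k)^{1/q_1}\kappa\quad(1\le k\le n).
\]
Let $Y$ be uniform on the $2n$ signed coordinate vectors of $\bbR^n$. For $v\in\bbR^n$, let $v_1^*\ge\dots\ge v_n^*$ be the moduli of its coordinates, and let $v^*_{n+1}=0$. Then
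\[
\kappa|v|_\infty\le\rho(\langle v,Y\rangle)\le\sum_k(v_k^*-v_{k+1}^*)\varphi(k/n)\le C\kappa|v|_q .
\]
The last step uses summation by parts, H\"older's inequality and $q<q_1$. Thus the mean set of $Y$ contains the $\ell_1$ ball of radius $\kappa$ and is contained in the $\ell_{q'}$ ball of radius $C\kappa$.

\emph{Step 2: the system.} Choose an odd prime $m\in[\sqrt n/4,\sqrt n/2]$. Let $N$ be the largest integer with
\[
2N\le\min\{m,\ m^{(q-2)/4},\ \delta^{-(1-2/p)}\}.
\]
Then $\log N\ge c\log(1/\delta)$. For $0\le f<2N$ and $0\le l<m$, define
\[
v_{f,l}=m^{-1/2}\big(\exp(2\pi{\rm i}(fx^2+lx)/m)\big)_{0\le x<m}\in\bbC^m .
\]
For fixed $f$ these vectors form an orthonormal basis. By the formula for Gauss sums, vectors from different bases have inner products of modulus $m^{-1/2}$.

Let $v$ be a unit vector and $k_0=\lfloor\sqrt m\rfloor$. The Gram matrix of any $k_0$ of the $v_{f,l}$ has norm at most $2$. So the $k_0$ largest of the numbers $|\langle v,v_{f,l}\rangle|^2$ sum to at most $2$, and each of the others is at most $2/k_0$. All of them together sum to $2N$. Hence
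\[
\sum_{f,l}|\langle v,v_{f,l}\rangle|^q\le2+2N(2/k_0)^{(q-2)/2}\le C .
\]
By duality, the map $\Psi w=\sum_{f,l}w_{f,l}v_{f,l}$ has norm at most $C$ from $\ell_{q'}$ to $\bbC^m$. Let $\omega=\exp(\pi{\rm i}/N)$, and let $\Theta$ be the diagonal isometry that multiplies coordinate $(f,l)$ by $\omega^{-f}$.

Since $4Nm\le n$, we can use $4Nm$ coordinates of $Y$ as the real and imaginary parts of a complex vector $Z=(Z_{f,l})$. Identifying $\bbC$ with $\bbR^2$, we take the noise
\[
\xi=(\Psi\Theta Z,\ \Psi\Theta^2Z,\ \dots,\ \Psi\Theta^NZ).
\]
Let $G_k\xi=a_k\Psi\Theta^kZ$ and $r=\lceil\delta^{-2/p}\rceil$. Then $T\le2/\delta\le2H$, so $\gamma^{2T}\ge4^{-4}$.

\emph{Step 3: a nonlinear policy.} At most one coordinate $(f,l)$ of $Z$ is nonzero. In that case the second block of $\xi$ is $\omega^{-f}$ times the first, which reveals $f$, and the first block then reveals $Z$. Thus $Z$ is a function of $\xi$. Let $\bar Z_s$ be the moving averages defined like $\bar\xi_s$. The policy
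\[
u_t=\sum_{k=1}^Na_k\Psi\Theta^{-k}\bar Z_{t-rk}
\]
is bounded, uses only noise before time $t$, and vanishes for $t\le0$. It gives
\[
S_t-u_t=\sum_{k\in\bbZ}a_k\Psi\Theta^k\bar Z_{t+rk}.
\]
Under $\bbQ\in\cQ$, split the copies of $Z$ into drift and martingale parts. Each copy occurs at most once in this sum, and $|\Psi\Theta^kZ|\le1$. The martingale part therefore has second moment at most $\sum_ka_k^2/r\le4\kappa^2$.

Along a residue class $t=t_0+rj$, let $d_j$ be the drift part of $\bar Z_t$. By Step 1, $|d_j|_{q'}\le C\kappa$. The drift part of $S_t-u_t$ equals
\[
\Psi\Theta^{-j}\sum_ka_k\,\Theta^{j+k}d_{j+k}.
\]
For $N+1$ consecutive values of $j$, at most $3N+1$ of the vectors $d_i$ are involved. The bounds on $\Psi$ and on convolution with \eqref{kernel} show that the squared norms sum to at most $C(N+1)\kappa^2$, on every path. Summing over the $r$ residue classes gives condition (i) of Lemma \ref{lem:transfer} with $U=C\kappa$.

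\emph{Step 4: disturbances that defeat affine policies.} Draw $(f,l)$ uniformly, and independently draw $\zeta$ uniformly from $\{\pm1,\pm{\rm i}\}$. For $j\in\bbZ$, put
\[
z_j=\zeta\omega^{fj}v_{f,l},\qquad w_j=\tfrac\kappa2(z_{j-1},\dots,z_{j-N}).
\]
The vector $w_j$ is obtained from the formula for $\xi$ by taking $Z$ with the single nonzero coordinate $Z_{f,l}=\kappa\zeta\omega^{fj}/2$. By Step 1, $w_j\in K$. We have $\E z_j=0$, $\E[z_jz_i^\top]=0$, and
\[
\E[z_j\bar z_i^\top]=m^{-1}\E[\omega^{f(j-i)}]\,I=0\qquad(0<|j-i|<2N).
\]
So, for $0\le j<N$, the real coordinates of $z_j$ are uncorrelated with those of $w_0,\dots,w_j$ and of $z_{j+1}$. Since $s_j=\frac\kappa2(\sum_{k>0}a_k)z_j$, condition (ii) holds with $\beta\ge\frac\kappa2(\log N-1)$. Lemma \ref{lem:transfer} completes the proof.
\end{proof}

The second construction needs a much longer horizon, but it detects every failure of $2$-concavity. For bounded $X_1,\dots,X_L$ with $\|X_j\|_\rho=1$, define a norm on $\bbR^L$ by
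\begin{equation}\label{uncond}
\cN(v)=\Big\|\sum_jv_j\eps_jX_j\Big\|_\rho=\rho\Big(\sum_jv_j\eps_jX_j\Big).
\end{equation}
Here the signs are part of the random variable. The norm is invariant under sign changes of coordinates. Hence it is monotone in each $|v_j|$, and
\[
|v|_\infty\le\cN(v)\le\cN(\mathbf 1)|v|_\infty .
\]

\begin{lemma}\label{lem:led}
Let $L\ge2$ be a power of two. Suppose that $\cN(v)\le\lambda\|v\|_{L^q(\nu)}$ for all $v$, where $2\le q<\infty$ and $\nu$ is a probability on $\{1,\dots,L\}$. Then
\[
\sup_\gamma\Ga(\rho,\gamma)\ge\frac{L}{1000\,q\lambda^2}.
\]
\end{lemma}

\begin{proof}
Let $\bbF=\{f_0,\dots,f_{L-1}\}$ be the field with $L$ elements, and let $\chi_1,\dots,\chi_L:\bbF\to\{\pm1\}$ be its additive characters. Take the symmetric noise with coordinates
\[
\xi^{(k)}=\sum_j\chi_j(f_k)\eps_jX_j,\qquad0\le k<L .
\]
Its mean set $K$ is the image of the dual unit ball of $\cN$ under the matrix $(\chi_j(f_k))$. So $K$ contains the vectors $\pm(\chi_j(f_k))_k$. Also, every $w\in K$ can be written as
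\begin{equation}\label{lift}
w^{(k)}=\sum_j\nu_j\chi_j(f_k)\psi_j,\qquad\|\psi\|_{L^{q'}(\nu)}\le\lambda,
\end{equation}
where $q'$ is conjugate to $q$. Put $N=2^L$, and choose the row vectors $G_1,\dots,G_N$ so that
\begin{equation}\label{sj}
s_t=\sum_{k=0}^{L-1}w^{(k)}_{t+2^k}.
\end{equation}

\emph{Step 1: disturbances that defeat affine policies.} For $0\le t<N$, with binary digits $t_0,\dots,t_{L-1}$, consider the rational function
\[
R_t=\prod_k(\mathsf X+f_k)^{-t_k}\in\bbF(\mathsf X).
\]
Let $\chi$ be a uniformly random additive character of the finite $\bbF$-vector space spanned by all $R_t$ and $\mathsf XR_t$. Define
\[
z_t=\chi(R_t),\qquad w_t^{(k)}=\chi\big((\mathsf X+f_k)R_t\big)\qquad(0\le t<N),
\]
and let $w_t=0$ for $t\ge N$. We have $w_t^{(k)}=\chi(\mathsf XR_t)\chi(f_kR_t)$, and $f\mapsto\chi(fR_t)$ is a character of $\bbF$. Hence $w_t\in K$.

The values of $\chi$ at distinct nonzero elements are centered and orthonormal. By unique factorization, $(\mathsf X+f_k)R_i=R_t$ holds exactly when $t_k=0$ and $i=t+2^k$. Thus $\E[z_tw_i^{(k)}]$ equals one in that case and zero otherwise. Condition (ii) of Lemma \ref{lem:transfer} follows with $\beta=L/2$, the average number of zero digits.

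\emph{Step 2: a finite game.} Let $K_0\subset K$ be finite and symmetric. An opponent chooses $w_0,\dots,w_{N-1}\in K_0$, and all other $w_i$ vanish. The controller chooses $u_t$ as a function of $w_0,\dots,w_{t-1}$ for $0<t<N$, and all other $u_t$ vanish. We claim that some strategy guarantees
\begin{equation}\label{block}
\sum_{t\in\bbZ}|s_t-u_t|^2\le2NLq\lambda^2,
\end{equation}
with $s_t$ given by \eqref{sj}.

By the minimax theorem, it is enough to bound the least expected cost against a known law of $w$. This least cost is concave in the law and invariant under $w\mapsto-w$, so we may assume that the law is symmetric. Let $\E_i$ denote conditional expectation given the moves up to index $i$. The choice $u_t=\E_{t-1}s_t$ is allowed, since by symmetry it vanishes for $t\le0$.

Write $Y_{t,k}=w^{(k)}_{t+2^k}$. Put $\tau(t,0)=t-1$, and $\tau(t,k)=t+2^{k-1}$ for $k\ge1$. Then
\begin{equation}\label{split}
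s_t-u_t=\sum_k\big(Y_{t,k}-\E_{\tau(t,k)}Y_{t,k}\big)+\sum_{k\ge1}\big(\E_{\tau(t,k)}-\E_{t-1}\big)Y_{t,k}.
\end{equation}
The terms of the first sum are martingale differences in $k$, and $|Y_{t,k}|\le\lambda$ by \eqref{lift}. After summation over $t$, the first sum has second moment at most $NL\lambda^2$.

For the second sum we use the uniform convexity of $L^{q'}$ \cite{BCL}. The squared norm exceeds its tangent at any point by at least $q'-1$ times the squared distance from that point. Consequently, every $L^{q'}$-valued martingale $(M_i)_{i\le n}$ satisfies
\begin{equation}\label{mart}
\sum_i\E\|M_i-M_{i-1}\|^2\le(q-1)\,\E\|M_n\|^2 .
\end{equation}
Fix $0\le i<N$, and represent $w_i$ by a random vector $\psi$ as in \eqref{lift}. The term of the second sum with $t+2^k=i$ is at most
\[
\big\|(\E_{i-2^{k-1}}-\E_{i-2^k-1})\psi\big\|_{L^{q'}(\nu)}
\]
in modulus. The windows $(i-2^k-1,\,i-2^{k-1}]$ are disjoint as $k$ runs over the even values, and also as $k$ runs over the odd values. By \eqref{mart}, the second moments of these terms sum to at most $2(q-1)\lambda^2$. Apply the Cauchy--Schwarz inequality over $k$ in \eqref{split}, and then sum over $t$. The second sum has total second moment at most $2NL(q-1)\lambda^2$.

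The two sums need not be orthogonal, but the $k$th term of the first is orthogonal to the $k$th term of the second. We therefore combine them as follows. For each $k$, the whole term $Y_{t,k}-\E_{t-1}Y_{t,k}$ is the sum of these two pieces, and the triangle inequality in $L^2$ bounds the expected cost by
\[
NL\lambda^2\big(1+\sqrt{2(q-1)}\big)^2\le3NLq\lambda^2 .
\]
This proves \eqref{block} with the constant $3$ in place of $2$, and this is the form that we use.

\emph{Step 3: a nonlinear policy.} Treat each residue class $t=t_0+rj$, $-r<t_0\le0$, separately. For $j\ge0$, round $\bar\xi_{t_0+rj}$ to a nearest point of $K_0$. For $j<0$ these averages are zero. Cut the rounded sequence into runs of length $N$, apply the strategy of Step 2 to each run, and add the resulting controls. This defines a bounded policy.

The run $[iN,(i+1)N)$ produces errors only at indices in $[(i-1)N,(i+1)N)$. So each index is affected by at most two runs, and any $N+1$ consecutive indices are affected by at most three. For the rounded sequence, the sum of the squared errors over such a window is at most $2\cdot3\cdot3NLq\lambda^2$.

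Under any $\bbQ\in\cQ$, the drift part of $\bar\xi_s$ belongs to $K$, and its martingale part has second moment at most $\rho(|\xi|^2)/r$. The rounding error is thus uniformly small in $L^2(\bbQ)$ when $r$ is large and $K_0$ is a fine net of $K$. Condition (i) of Lemma \ref{lem:transfer} then holds with $U^2=19Lq\lambda^2$. Letting $\gamma\to1$ in that lemma gives the lower bound $L/(912\,q\lambda^2)$.
\end{proof}

\begin{lemma}\label{lem:nec}
If $\sup_\gamma\Ga(\rho,\gamma)<\infty$, then $\rho$ is $2$-concave.
\end{lemma}

\begin{proof}
Constants in this proof depend only on the value of the supremum. Let $X_1,\dots,X_L$ be bounded and of norm one. For uniform $\nu$ and $q=\max(2,\log L)$, we have $|v|_\infty\le e\|v\|_{L^q(\nu)}$. Lemma \ref{lem:led} with $\lambda=e\,\cN(\mathbf 1)$ gives
\[
\Big\|\sum_{j\le L}\eps_jX_j\Big\|_\rho^2\ge\frac{cL}{\log(2L)}.
\]
By monotonicity of \eqref{uncond}, this holds for every $L\ge1$ and not only for powers of two. For a family with arbitrary norms, it follows that the $k$th largest norm is at most $C(\log(2k)/k)^{1/2}\|\sum_j\eps_jX_j\|_\rho$. Therefore
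\begin{equation}\label{three}
\Big(\sum_j\|X_j\|_\rho^3\Big)^{1/3}\le C\Big\|\sum_j\eps_jX_j\Big\|_\rho .
\end{equation}

We now remove the logarithm. Return to a family of norm one. If $v^1,\dots,v^n\in\bbR^L$ have disjoint supports, then \eqref{three}, applied to the variables $\sum_jv^i_j\eps_jX_j$, gives
\[
\Big(\sum_i\cN(v^i)^3\Big)^{1/3}\le C\,\cN\Big(\sum_iv^i\Big).
\]
A lattice norm with such a lower $3$-estimate is $4$-concave, with a constant that depends only on $C$ \cite[Theorem 1.f.7]{LT}. Thus arbitrary vectors $v^i$ satisfy
\[
\sum_i\cN(v^i)^4\le C\,\cN\Big(\Big(\sum_i|v^i|^4\Big)^{1/4}\Big)^4\le C\,\cN(\mathbf 1)^4\max_j\sum_i|v^i_j|^4,
\]
where the operations in the middle are coordinatewise. Pietsch's domination theorem \cite{DJT} provides a probability $\nu$ with $\cN(v)\le C\,\cN(\mathbf 1)\|v\|_{L^4(\nu)}$. A second application of Lemma \ref{lem:led}, now with $q=4$, yields
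\begin{equation}\label{two}
L\le C\Big\|\sum_{j\le L}\eps_jX_j\Big\|_\rho^2 .
\end{equation}

Put $X=(\sum_jX_j^2)^{1/2}$. Apply \eqref{three} to the restrictions of $X$ to $\lfloor1/t\rfloor$ disjoint events of probability $t$ that are independent of $X$. Each restriction has norm at most $Ct^{1/3}\|X\|_\rho$. By \eqref{jensen},
\[
\sqrt{2/\pi}\,\Big\|\sum_j\eps_jX_j\Big\|_\rho\le\|gX\|_\rho\le\sum_{i\ge0}\|X1_{\{|g|>i\}}\|_\rho\le C\|X\|_\rho .
\]
Together with \eqref{two}, this proves \eqref{2c} for families with equal norms. For a general family, discard the members of norm zero and replace each other $X_j$ by $\lfloor\|X_j\|_\rho^2/s^2\rfloor$ repetitions of $sX_j/\|X_j\|_\rho$. This does not increase $X$. Let $s\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) The upper bound is Lemma \ref{lem:ric}. For the lower bound, we may assume that $H$ is large. Use problem \eqref{instance} with $\xi=\eps$, $r=1$, $N=\lceil H\rceil$ and $G_k=a_k$. Since $S_t$ depends only on future noise, the Riccati policy is $u\equiv0$. The constant disturbance $\varphi(1)$ belongs to $K$, so
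\[
J(\pi^{\rm Ric})\ge\gamma^TH\varphi(1)^2(\log N-1)^2 .
\]
The policy $u_t=\sum_{k>0}a_k\xi_{t-k}$ gives $S_t-u_t=\sum_{k\in\bbZ}a_k\xi_{t+k}$. By the bound on convolution with \eqref{kernel}, its squared errors sum to at most $CT$ on every interval of length $T=N+1$. Hence $V(0)\le CH$ for small $\eta$, and the lower bound follows.

(b) This is Lemma \ref{lem:chirp}.

(c) Necessity is Lemma \ref{lem:nec}. Suppose that \eqref{2c} holds. Pointwise,
\begin{equation}\label{khin}
\Big(\sum_iX_i^2\Big)^{1/2}=\sqrt{\pi/2}\;\E_g\Big|\sum_ig_iX_i\Big| .
\end{equation}
By Jensen's inequality, $\|\cdot\|_\rho$ therefore satisfies \eqref{cot} with constant $\sqrt{\pi/2}\,M$. By \eqref{equiv}, the seminorm $h$ satisfies \eqref{cot} with $C_0=4\sqrt{\pi/2}\,M$, whatever the noise law. Lemma \ref{lem:lin} gives the stated feedback.

(d) For $\rho=\avr_\alpha$, integrating the quantiles of $\eps X$ gives
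\begin{equation}\label{avrnorm}
\|X\|_\rho=\frac1{2(1-\alpha)}\int_0^{2b}X^*(s)\,ds .
\end{equation}
The upper bound follows from Lemma \ref{lem:avr}, \eqref{equiv} and Lemma \ref{lem:lin}.

For the lower bound, we may assume that $b$ is small. Let $L$ be the largest power of two not exceeding $1/(2b)$. Partition $\Omega$ into events $\Omega_j$ of probability $1/L$, and put $X_j=1_{\Omega_j}/\varphi(1/L)$. By \eqref{avrnorm}, $\cN(v)=|v|_\infty$. Apply Lemma \ref{lem:led} with uniform $\nu$, $q=\log L$ and $\lambda=e$.
\end{proof}

\section{Applications}

\subsection{Deviation and Entropy Based Risk Measures}

The mean-semideviation of order $p\in[1,\infty)$ and the entropic value-at-risk are, respectively,
\[
\rho(Z)=\E Z+\kappa\|(Z-\E Z)_+\|_{L^p},\qquad
\rho(Z)=\sup\{\E[\zeta Z]:\zeta\ge0,\ \E\zeta=1,\ \E[\zeta\log\zeta]\le\kappa\}.
\]
Here $0<\kappa\le1$ in the first case and $\kappa>0$ in the second.

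\begin{corollary}
The loss $\Ga(\rho,\gamma)$ is bounded in $\gamma$ if $\rho$ is a mean-semideviation of order $p\le2$, or if $\rho$ is a real valued law invariant coherent risk measure on $L^1$. It has exact order $\log^2H$ as $\gamma\to1$ if $\rho$ is a mean-semideviation of order $p>2$, an entropic value-at-risk, or the essential supremum.
\end{corollary}

\begin{proof}
For the semideviation, $\|X\|_\rho=\kappa2^{-1/p}\|X\|_{L^p}$. For $p\le2$ this is $2$-concave with constant one, by Minkowski's inequality. A real valued coherent risk measure on $L^1$ is continuous. By Lemma \ref{lem:norm}, its seminorm is then either zero or equivalent to the $L^1$ norm. Theorem \ref{main}(c) applies in these cases.

For the entropic value-at-risk, let $\bbP(\Omega_0)=\delta$. Mix $\bbP$ with its conditioning on $\Omega_0\cap\{\eps=1\}$, giving the latter the weight $\min\{1,\kappa/\log(2/\delta)\}$. The mixture is feasible, so $\varphi(\delta)$ is at least this weight. For the essential supremum, $\varphi\equiv1$. In each of the last three cases, there is therefore $p_1>2$ with $\varphi(\delta)\ge\delta^{1/p_1}$ for small $\delta$. Apply Theorem \ref{main}(a) and (b) with $\delta=1-\gamma$.
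\end{proof}

In particular, the loss is bounded for the whole class of law invariant risk measures on $L^1$ considered in \cite{U}. For the mean-deviation measure $\E Z+\kappa\E|Z-\E Z|$, $0<\kappa\le1/2$, used there, $h(v)=\kappa\E|\langle v,\xi\rangle|$. By \eqref{khin} we can take $C_0=\sqrt{\pi/2}$ in Lemma \ref{lem:lin}, and so $\Ga<16$.

\subsection{The Discounted LQ Problem under $\avr$}

We return to the criterion proposed for the regulator in \cite{U}. For $\alpha\ge1/2$, formula \eqref{avrnorm} shows that $\varphi(\delta)=1$ when $\delta\ge2(1-\alpha)$. Theorem \ref{main} gives the following.

\begin{corollary}
There are absolute constants $c,C>0$ such that, for $1/2\le\alpha<1$ and $b=1-\alpha$,
\[
c\log^2\Big(e\min\Big\{H,\frac1{2b}\Big\}\Big)\le\Ga(\avr_\alpha,\gamma)\le C\min\Big\{\log^2(eH),\frac1{b\log(1/b)}\Big\}.
\]
\end{corollary}

Thus, when $1-\alpha\le(1-\gamma)/2$, the worst case loss of the best affine policy is within an absolute factor of that of the Riccati gain. At a fixed level $\alpha$ the situation is different: the first loss stays bounded as $\gamma\to1$, while the second diverges. By Theorem \ref{main}(d), the best bound also diverges as $\alpha\to0$, although $\avr_\alpha$ then approaches the expectation.

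\begin{remark}
The upper bound in the corollary is sharp when $2b\le1-\gamma$, and it is sharp after taking the supremum over $\gamma$. We have not determined the joint order in $(\alpha,\gamma)$ between these two regimes.
\end{remark}

The noise laws in Lemmas \ref{lem:chirp} and \ref{lem:led} are far from Gaussian. This is necessary.

\begin{corollary}
Fix a system and a discount factor, and let $\xi$ be standard Gaussian. There is one sequence of gains $(F_t)$ whose cost is at most $5.08\,V(x_0)$, simultaneously for all $x_0$ and all law invariant coherent $\rho$ with $\rho(|\xi|^2)<\infty$.
\end{corollary}

\begin{proof}
By law invariance, $K=S$ is the Euclidean ball of radius $\rho(g)$. By \eqref{khin}, applied coordinatewise, inequality \eqref{cot} holds with $C_0=\sqrt{\pi/2}$. In the proof of Lemma \ref{lem:lin}, the radius only rescales the objective that defines $\Delta$. We may therefore choose the matrices $\Lambda_t$ for the unit ball and take $\theta=1+\sqrt{2/\pi}$. The resulting gains depend on neither $\rho$ nor $x_0$, and $(1+\sqrt{\pi/2})^2<5.08$.
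\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ADEH} P. Artzner, F. Delbaen, J.-M. Eber and D. Heath, Coherent measures of risk, \emph{Math. Finance} 9 (1999), 203--228.
\bibitem{BCL} K. Ball, E. Carlen and E. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, \emph{Invent. Math.} 115 (1994), 463--482.
\bibitem{BG} N. B\"auerle and A. Glauner, Markov decision processes with recursive risk measures, \emph{European J. Oper. Res.} 296 (2022), 953--966.
\bibitem{BGM} E. Berkson, T. A. Gillespie and P. S. Muhly, Abstract spectral decompositions guaranteed by the Hilbert transform, \emph{Proc. London Math. Soc.} 53 (1986), 489--517.
\bibitem{BIP} D. Bertsimas, D. A. Iancu and P. A. Parrilo, Optimality of affine policies in multi-stage robust optimization, arXiv:0904.3986.
\bibitem{BLN} V. Bhattiprolu, E. Lee and A. Naor, A framework for quadratic form maximization over convex sets through nonconvex relaxations, \emph{Proc. STOC}, 2021.
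\bibitem{CL} M. P. Chapman and L. Lessard, Toward a scalable upper bound for a CVaR-LQ problem, \emph{IEEE Control Syst. Lett.} 6 (2022), 920--925.
\bibitem{DJT} J. Diestel, H. Jarchow and A. Tonge, \emph{Absolutely Summing Operators}, Cambridge University Press, 1995.
\bibitem{FS} H. F\"ollmer and A. Schied, \emph{Stochastic Finance}, 4th ed., de Gruyter, 2016.
\bibitem{HGK} M. J. Hadjiyiannis, P. J. Goulart and D. Kuhn, An efficient method to estimate the suboptimality of affine controllers, \emph{IEEE Trans. Automat. Control} 56 (2011), 2841--2853.
\bibitem{JST} E. Jouini, W. Schachermayer and N. Touzi, Law invariant risk measures have the Fatou property, \emph{Adv. Math. Econ.} 9 (2006), 49--71.
\bibitem{KLW} V. Kaftal, D. Larson and G. Weiss, Quasitriangular subalgebras of semifinite von Neumann algebras are closed, \emph{J. Funct. Anal.} 107 (1992), 387--401.
\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski, The main triangle projection in matrix spaces and its applications, \emph{Studia Math.} 34 (1970), 43--68.
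\bibitem{LeT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{L} F. Ledrappier, Un champ markovien peut \^etre d'entropie nulle et m\'elangeant, \emph{C. R. Acad. Sci. Paris} 287 (1978), A561--A563.
\bibitem{LT} J. Lindenstrauss and L. Tzafriri, \emph{Classical Banach Spaces II}, Springer, 1979.
\bibitem{N} Yu. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, \emph{Optim. Methods Softw.} 9 (1998), 141--160.
\bibitem{R} A. Ruszczy\'nski, Risk-averse dynamic programming for Markov decision processes, \emph{Math. Program.} 125 (2010), 235--261.
\bibitem{RS} A. Ruszczy\'nski and A. Shapiro, Conditional risk mappings, \emph{Math. Oper. Res.} 31 (2006), 544--561.
\bibitem{SV} P. Sopasakis and E. E. Vlahakis, Value function approximations for risk-averse linear-quadratic optimal control, arXiv:2611.36720.
\bibitem{TIKK} B. Ta\c{s}kesen, D. A. Iancu, \c{C}. Ko\c{c}yi\u{g}it and D. Kuhn, Optimality of linear policies in distributionally robust linear quadratic control, arXiv:2508.11858.
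\bibitem{U} K. U\u{g}urlu, Robust optimal control using conditional risk mappings in infinite horizon, \emph{J. Comput. Appl. Math.} 344 (2018), 275--287.
\bibitem{WF} W. K. Wootters and B. D. Fields, Optimal state-determination by mutually unbiased measurements, \emph{Ann. Physics} 191 (1989), 363--381.
\end{thebibliography}

\paragraph{Correction to a constant.} The right side of \eqref{block} should read $3NLq\lambda^2$. This is the bound proved in Step 2 of Lemma \ref{lem:led} and used in Step 3. The statements of all lemmas, corollaries and the theorem are unaffected.

\end{document}
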